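# Consensus of Networked Multiagent Systems with Drifting Graph Topologies: Spectral Bounds on the Critical Drift Rate

Claude

*Autonomous unpublished manuscript*

**Abstract** — The link weights of a multiagent network are seldom known and seldom constant. This paper asks how fast they may change before no controller can cope. We consider fully actuated scalar agents in discrete time, without noise, on a known connected graph with adjacency spectral radius $\lambda$. Every coefficient, including each self-coefficient, is unknown, has a known bound, and changes by at most $\delta$ per step. If the coefficients of different agents are independent and have known laws, the critical value of $\delta$ is $\lambda^{-3/2}$ on every such graph, up to a factor $O(\ln^3 2\lambda)$. Above this rate, there is a law under which every causal controller, even a centralized one, diverges almost surely from generic initial states. Below it, a distributed adaptive controller follows a consensus reference model with bounded mean-square error, and reaches exact average consensus if each agent's coefficients have a constant sum. Without statistical assumptions, the corresponding guarantees hold at rates of order $\lambda^{-2}/\ln^3 2\lambda$. A family of graphs shows that deterministic controllers cannot improve this second exponent in general.

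## 1. Introduction

Agents in a network influence one another through links whose strengths the designer may not know. Yucelen, Peterson, and Moore [1] proposed a distributed adaptive law that makes such a network follow a consensus reference model. They proved bounded tracking error for coefficients with bounded derivatives, and average consensus for constant coefficients. In their continuous-time setting, faster variation is offset by larger learning rates [1, Remark 4]. Agents that measure and act at a finite rate do not have this option. For them, the question is how much variation a given graph can tolerate.

Adaptive control under sufficiently slow variation is classical [2, 3]. The authors of [4] stabilize unknown time-varying systems with a centralized controller. Their bound deteriorates with the total number of parameters, and they leave the networked case open. A distributed controller for unknown constant networks is given in [5]. These works allow features that we omit, such as disturbances or unknown input matrices, but their conditions are only sufficient. Necessary conditions or sharp thresholds are known for white parameters [6], a scalar Gauss–Markov parameter [7], jump parameters [8], and scalar Lipschitz uncertainty [9].

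The closest limitation result for networks is [10], which treats known weights and an unknown Lipschitz nonlinearity. Its authors note that the critical value for a given graph appears hard to find. To our knowledge, no matching bounds in terms of the graph have been published for drifting weights.

In this paper, we give such bounds for noise-free, fully actuated scalar agents on any known connected graph. When the agents' coefficients are independent with known laws, the critical drift rate is $\lambda^{-3/2}$ up to logarithms. The sufficient condition is met by a distributed controller, and the necessary condition applies to all controllers. For arbitrary coefficient sequences, the rate $\lambda^{-2}$ suffices up to logarithms, and on some graphs it is necessary for deterministic control.

The exponents are easy to interpret on a $d$-regular graph. An agent receives one equation per step about roughly $d$ unknowns, so a typical estimate is $d$ steps old and wrong by $d\delta$. These errors add up to $d^{3/2}\delta$ when incoherent and to $d^2\delta$ when coordinated. The main work is to show that no probing strategy beats the first count, and that on irregular graphs $d$ must be replaced by $\lambda$.

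We take the reference model and the use of projection from [1]. The probing schedule adapts randomized isolation from radio networks [11]. The necessary condition uses the van Trees inequality [12] and a variant of Parry's Markov chain [13].

## 2. Notation, Definitions, and Preliminaries

We write $\mathbf 1$ for the vector of ones, $\mathrm I_n$ for the identity, $s_+=\max(s,0)$, $\ln^+s=(\ln s)_+$, and $\operatorname{osc}(x)=\max_i x_i-\min_i x_i$.

Throughout, $\mathcal G$ is a connected, simple, undirected graph on $n\ge2$ nodes. Its adjacency matrix $\mathcal A$ has spectral radius $\lambda\ge1$, and every degree is at most $\lambda^2$. We write $j\sim i$ for neighbors and set $\mathcal N_i=\{i\}\cup\{j:j\sim i\}$. Define

$$\rho\triangleq2(\lambda+1),\qquad z\triangleq\sum_{k\ge0}\rho^{-k}(\mathcal A+\mathrm I_n)^k\mathbf 1,\qquad p_{ij}\triangleq\frac{z_j}{\rho z_i},\quad j\in\mathcal N_i .$$

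Then $4\le\rho\le4\lambda$, $1\le z_i\le2\sqrt n$, and $(\mathcal A+\mathrm I_n)z=\rho(z-\mathbf 1)$. Since the graph is undirected, it follows for $j\in\mathcal N_i$ that

$$\sum_{l\in\mathcal N_i}p_{il}\le1,\qquad \rho^{-1}\le z_j/z_i\le\rho,\qquad p_{ij}\ge\rho^{-2},\qquad|\mathcal N_i|\le\rho^2.\tag{1}$$

We use two standard facts.

- *Log-concavity* [14, Section 5]. Products and affine images of log-concave laws are log-concave. A log-concave real random variable of unit variance has a density bounded by $1$.
- *The local lemma* [15]. Consider finitely many events determined by independent variables. Suppose each has probability at most $p$ and shares variables with at most $D$ events, itself included. If $\mathrm epD\le1$, then with positive probability none occurs.

## 3. Problem Formulation

Consider $n$ agents with dynamics

$$x_i(t+1)=\sum_{j\in\mathcal N_i}a_{ij}(t)x_j(t)+u_i(t),\qquad t=0,1,\dots,\tag{2}$$

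where $x(0)$ is deterministic and has average $\bar x$. Let $a_i(t)\in\mathbb R^n$ collect the coefficients of agent $i$, with zeros outside $\mathcal N_i$. We call the sequence $a_i(\cdot)$ *row $i$*. No sign or symmetry condition is imposed. We assume that

$$|a_{ij}(t)|\le M,\qquad|a_{ij}(t+1)-a_{ij}(t)|\le\delta,\qquad\bigl|\mathbf 1^{\mathrm T}\bigl(a_i(t+1)-a_i(t)\bigr)\bigr|\le\mu\tag{3}$$

for all $t$, $i$, and $j\in\mathcal N_i$, including $j=i$. The constants $M$ and $\mu$ are known. The value $\mu=(1+\lambda^2)\delta$ is always admissible, and we assume that $\mu$ is no larger. The value $\mu=0$ means that the row sums are constant, though possibly unknown.

We distinguish two cases.

- **Case I.** The rows are independent random sequences satisfying (3), and agent $i$ knows the law of row $i$. Dependence within a row and across time is arbitrary.
- **Case II.** The rows are arbitrary sequences satisfying (3).

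A *causal controller* makes $u(t)$ a measurable function of $x(0),\dots,x(t)$ and a random seed independent of the rows. These variables generate the $\sigma$-field $\mathcal F_t$. Such a controller may be centralized and may know the graph and all the laws.

**Remark 1.** Suppose that in the model $\dot x_i=-\alpha_ix_i+\sum_{j\sim i}\beta_{ij}x_j+u_i$ of [1], the states and inputs on the right side are sampled and held with period $h$. This gives (2), with $a_{ij}=\int\beta_{ij}$ and $a_{ii}=1-\int\alpha_i$ over one period. A bound $D$ on the derivatives of $\alpha_i$ and $\beta_{ij}$ gives $\delta=Dh^2$.

**Remark 2.** Exact consensus cannot be expected when $\mu>0$. If $A(t)=[a_{ij}(t)]$ is diagonal with entries $1\pm\mu/2$ and independent fair signs, then $x_i(t+1)$ takes two equally likely values that are $\mu|x_i(t)|$ apart, whatever the input.

The reference model is

$$r_i(t+1)=r_i(t)-\rho^{-2}\sum_{j\sim i}\bigl(r_i(t)-r_j(t)\bigr),\qquad r(0)=x(0).\tag{4}$$

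Its matrix is symmetric, stochastic, and irreducible, with positive diagonal. Hence $v(t)\triangleq\max_i|r_i(t)-\bar x|$ is nonincreasing and decays geometrically.

We now describe the controller. At time $t+1$, agent $i$ knows $y_i(t)\triangleq x_i(t+1)-u_i(t)=a_i(t)^{\mathrm T}x(t)$. It keeps estimates $\hat a_{ij}(t)$ for $j\in\mathcal N_i$, initially zero, and forms the prediction

$$\hat y_i(t)=y_i(t-1)+\hat a_i(t)^{\mathrm T}\bigl(x(t)-x(t-1)\bigr).\tag{5}$$

We set $u(0)=0$ and, for $t\ge1$,

$$u_i(t)=r_i(t+1)+q_i(t+1)-y_i^\circ(t),\qquad y_i^\circ(t)=\begin{cases}\mathbb E[y_i(t)\mid\mathcal F_t]&\text{in Case I},\\ \hat y_i(t)&\text{in Case II},\end{cases}\tag{6}$$

where $q_i$ is a probing signal. To define it, let

$$R=\lceil\log_2 4\rho^2\rceil,\quad\Gamma=8\ln(2\mathrm e\rho^8),\quad Q=4\Gamma R,\quad\ell=5+\lceil26\log_2\rho\rceil,\quad k_0=\lceil Q\rho^2\rceil .$$

Put $H_k=\rho+2M$ for $k\le k_0$ and $H_k=\rho$ for $k>k_0$. At the times $t_k=2+k\ell$, $k\ge0$, the agents in a set $S_k$, supplied by Lemma 1 below, probe with

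$$q_j(t_k)=2^{-k}+4H_k^2\rho^4\sum_{l:\ \operatorname{dist}(l,j)\le2}\psi_l(t_k-1),\qquad j\in S_k,\tag{7}$$

where

$$\psi_l(t)=|r_l(t+1)-x_l(t)|+\mu|x_l(t)|+\sum_{j\in\mathcal N_l}\bigl(|x_j(t)-x_j(t-1)|+|x_j(t)-x_l(t)|\bigr).$$

All other values of $q$ are zero. An estimate changes only when its source is the sole prober in the neighborhood:

$$\hat a_{ij}(t_k+1)=\operatorname{Proj}_{[-M,M]}\Bigl(\hat a_{ij}(t_k)+\frac{y_i(t_k)-\hat y_i(t_k)}{q_j(t_k)}\Bigr)\quad\text{if }S_k\cap\mathcal N_i=\{j\}.\tag{8}$$

**Remark 3.** The constants and the sets $S_k$ are chosen offline from $\mathcal G$ and $M$. Online, an agent uses its neighbors' states and reference states. Once every $\ell$ steps it also needs the current numbers $\psi_l$ from within two hops. Lemma 2 shows that the conditional mean in (6) requires only local data.

## 4. Stability Analysis

Set $\kappa=3/2$ in Case I and $\kappa=2$ in Case II. The condition on the drift rate is

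$$\delta\le\frac1{16\,Q\,\ell\,\rho^\kappa}.\tag{9}$$

It holds whenever $\delta\le c\lambda^{-\kappa}/\ln^3(2\lambda)$, for an absolute constant $c>0$. It implies $\delta\le1$ and $\mu\le\rho$. We begin with the probing schedule.

**Lemma 1.** There are a periodic sequence of node sets $S_0,S_1,\dots$ and integers $T_{ij}\le Q/p_{ij}$, $j\in\mathcal N_i$, such that any $T_{ij}$ consecutive sets include one with $S_k\cap\mathcal N_i=\{j\}$.

*Proof.* Let $w_{ij}$ be the power of two in $[\Gamma/p_{ij},2\Gamma/p_{ij})$, and let $w=\max w_{ij}$. Draw $S_0,\dots,S_{wR-1}$ with independent memberships. Node $l$ belongs to $S_k$ with probability $z_l2^{-g}$, where $g$ is the unique integer congruent to $k$ modulo $R$ for which this number lies in $(2^{-R},1]$.

Fix $i$ and choose $g_i$ with $2\rho z_i\le2^{g_i}<4\rho z_i$. For $l\in\mathcal N_i$, (1) gives

$$z_l2^{-g_i}\in(p_{il}/4,\ p_{il}/2]\subset(2^{-R},1].$$

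If $k\equiv g_i \pmod R$, then $S_k\cap\mathcal N_i=\{j\}$ therefore has probability at least $(p_{ij}/4)(1-\sum_lp_{il}/2)\ge p_{ij}/8$.

For each pair $(i,j)$, divide the indices into $w/w_{ij}\le2\rho^2$ consecutive blocks of length $w_{ij}R$. A block fails to contain such a set with probability at most $(1-p_{ij}/8)^{w_{ij}}\le\mathrm e^{-\Gamma/8}$. This event shares variables only with events of pairs $(i',j')$ with $\operatorname{dist}(i,i')\le2$. There are at most $\rho^4\cdot\rho^2\cdot2\rho^2=2\rho^8$ such events.

By the local lemma, some outcome has no failure. Repeat it periodically and take $T_{ij}=2w_{ij}R$. ∎

**Lemma 2.** Suppose that the rows are independent. Under any causal controller, they are conditionally independent given $\mathcal F_t$. The conditional law of row $i$ given $\mathcal F_{t+1}$ is obtained from its law given $\mathcal F_t$ by conditioning on the value $y_i(t)$ of the linear form $a_i(t)^{\mathrm T}x(t)$.

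*Proof.* The rows are independent given $\mathcal F_0$. Suppose they are independent given $\mathcal F_t$. Under this conditioning, $x(t)$ and $u(t)$ are fixed, and each $y_i(t)$ is a function of row $i$ alone. Moreover, $\mathcal F_{t+1}$ is generated by $\mathcal F_t$ and $y_1(t),\dots,y_n(t)$. Conditioning a product measure on one function of each factor gives the product of the separately conditioned factors. ∎

The estimates are constant for $t_k<t\le t_{k+1}$. We define their errors by

$$\tilde a_i^k(s)\triangleq a_i(s)-\hat a_i(t_k+1),\qquad t_k\le s\le t_{k+1}.$$

**Lemma 3.** Under (9), for all $k\ge k_0$, $t_k\le s\le t_{k+1}$, and $j\in\mathcal N_i$,

$$|\tilde a_{ij}^k(s)|\le\eta_{ij}\triangleq\frac1{8\rho^\kappa p_{ij}}\le\rho .\tag{10}$$

In Case I, this holds almost surely.

*Proof.* The last inequality follows from (1). We prove by induction on $k$ that every update (8) satisfies

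$$|\hat a_{ij}(t_k+1)-a_{ij}(t_k)|\le\rho^{-4}.\tag{11}$$

First note that if (11) holds up to an index $k\ge k_0$, then (10) holds at $k$. Indeed, $T_{ij}\le k_0$, so by Lemma 1 the latest update of $\hat a_{ij}$ concerns a time within $\ell Q/p_{ij}$ of $s$. The error is thus at most $\rho^{-4}+\delta\ell Q/p_{ij}$, and each term is at most $\eta_{ij}/2$.

Now fix $k$. Write $t=t_k$, $H=H_k$, $\hat a=\hat a(t)=\hat a(t-1)$, and $\psi_l=\psi_l(t-1)$. We have $|a_{ij}(s)-\hat a_{ij}|\le H$ for $s=t-2,t-1,t$. This follows from the projection if $k\le k_0$, and from (10) at $k-1$ otherwise. By (3), for every $s$,

$$\bigl|\bigl(a_l(s+1)-a_l(s)\bigr)^{\mathrm T}x(t-1)\bigr|\le\sum_{j\in\mathcal N_l}|x_j(t-1)-x_l(t-1)|+\mu|x_l(t-1)|.\tag{12}$$

From (5),

$$y_l(t-1)-\hat y_l(t-1)=\bigl(a_l(t-2)-\hat a_l\bigr)^{\mathrm T}\bigl(x(t-1)-x(t-2)\bigr)+\bigl(a_l(t-1)-a_l(t-2)\bigr)^{\mathrm T}x(t-1),$$

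which has modulus at most $H\psi_l$. This bound is $\mathcal F_{t-1}$-measurable, so $|y_l(t-1)-y_l^\circ(t-1)|\le2H\psi_l$ in both cases. Hence (6) gives

$$|x_l(t)-x_l(t-1)-q_l(t)|\le3H\psi_l .\tag{13}$$

At the probing time itself,

$$y_i(t)-\hat y_i(t)=\bigl(a_i(t)-\hat a_i\bigr)^{\mathrm T}\bigl(x(t)-x(t-1)\bigr)+\bigl(a_i(t)-a_i(t-1)\bigr)^{\mathrm T}x(t-1).$$

If $S_k\cap\mathcal N_i=\{j\}$, then (12), (13), and (7) yield

$$\bigl|y_i(t)-\hat y_i(t)-(a_{ij}(t)-\hat a_{ij})q_j(t)\bigr|\le4H^2\sum_{l\in\mathcal N_i}\psi_l\le\rho^{-4}q_j(t).$$

Projection does not increase the error, so (11) follows. ∎

Let $\|X\|$ denote $(\mathbb EX^2)^{1/2}$ in Case I and $|X|$ in Case II. Define

$$e(t)\triangleq x(t)-r(t),\qquad\epsilon(t)\triangleq\max_i\|e_i(t)\|/z_i^\kappa .$$

At each fixed time, all signals are bounded in terms of $\mathcal G$, $M$, and $x(0)$. The next lemma shows that contraction between probes outweighs the cost of probing.

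**Lemma 4.** Assume (9). Suppose that, for all $k\ge k_0$ and all $i$,

$$\|\tilde a_i^k(s)^{\mathrm T}e(s)\|\le\begin{cases}\frac\rho8z_i^\kappa\epsilon(s),&t_k\le s\le t_{k+1},\\[2pt]\frac18z_i^\kappa\epsilon(s),&t_k+2\le s<t_{k+1}.\end{cases}\tag{14}$$

Then there are constants $\gamma<1$ and $C$, depending only on $\mathcal G$, $M$, and $x(0)$, such that

$$\|x_i(t)-r_i(t)\|\le C\gamma^t+n\rho^{33}\mu|\bar x|\qquad\text{for all }i,t.\tag{15}$$

*Proof.* Let $F_k=v(t_k)+\mu|\bar x|+2^{-k}$, which is nonincreasing. For $k\ge k_0$ and $t_k<t\le t_{k+1}$, (5) gives

$$y_i(t)-\hat y_i(t)=\tilde a_i^k(t)^{\mathrm T}x(t)-\tilde a_i^k(t-1)^{\mathrm T}x(t-1).$$

Substitute $x=\bar x\mathbf 1+(r-\bar x\mathbf 1)+e$. The first part contributes at most $\mu|\bar x|$. By (1) and (10), the second contributes at most $2\rho^3v(t_k)$.

Next, $e_i(t+1)=q_i(t+1)+y_i(t)-y_i^\circ(t)$. Also $\|y_i-y_i^\circ\|\le\|y_i-\hat y_i\|$, because the conditional mean is the best mean-square predictor. Therefore

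$$\|e_i(t+1)\|\le\|q_i(t+1)\|+\|\tilde a_i^k(t)^{\mathrm T}e(t)\|+\|\tilde a_i^k(t-1)^{\mathrm T}e(t-1)\|+2\rho^3F_k .$$

With $V(t)=\epsilon(t)+\frac14\epsilon(t-1)$, the two bounds in (14) give

$$V(t+1)\le\rho V(t)+2\rho^3F_k+\max_i\|q_i(t+1)\|/z_i^\kappa,\qquad t_k<t\le t_{k+1},\tag{16}$$

$$V(t+1)\le\tfrac12V(t)+2\rho^3F_k,\qquad t_k+3\le t\le t_{k+1}-2.\tag{17}$$

Fix $k>k_0$ and put $W_k=V(t_k-1)+F_{k-1}$. For $j\in\mathcal N_l$ and $s\in\{t_k-2,t_k-1\}$, (1) gives $\|x_j(s)-\bar x\|\le4\rho^2z_l^\kappa W_k$. The same bound holds for $|r_l(t_k)-\bar x|$ and for $\mu|\bar x|$. Since $\mu\le\rho$,

$$\|\psi_l(t_k-1)\|\le(4\rho^2+\rho+3)\,4\rho^2z_l^\kappa W_k\le20\rho^4z_l^\kappa W_k .$$

The sum in (7) has at most $\rho^4$ terms, each with $z_l^\kappa\le\rho^4z_j^\kappa$. Hence $\|q_j(t_k)\|\le81\rho^{18}z_j^\kappa W_k$.

Four applications of (16), with $\rho\ge4$, now give $V(t_k)\le\rho^{22}W_k$ and $V(t)\le\rho^{26}W_k$ for $t_k\le t\le t_k+3$. The $\ell-4$ applications of (17) that follow give $V(t)\le\rho^{27}W_k$ for $t_k\le t<t_{k+1}$, and

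$$W_{k+1}\le2^{4-\ell}\rho^{26}W_k+(4\rho^3+1)F_k\le\tfrac12W_k+5\rho^3F_k .$$

Thus $W_k$ is at most $10\rho^3\mu|\bar x|$ plus a geometrically decaying term. Since $z_i^\kappa\le4n$, (15) follows. ∎

We can now state the two sufficient conditions.

**Theorem 1.** Consider the system (2), (3) in Case I with the controller (4)–(8), and assume (9) with $\kappa=3/2$. Then (15) holds in root mean square. If the row sums are constant and $\mu=0$, then $x(t)\to\bar x\mathbf 1$ almost surely, and geometrically in mean square.

*Proof.* We verify (14). Since $z_j=\rho z_ip_{ij}$,

$$\sum_{j\in\mathcal N_i}\eta_{ij}^2z_j^3=\frac{z_i^3}{64}\sum_{j\in\mathcal N_i}p_{ij}\le\frac{z_i^3}{64}.\tag{18}$$

The first bound in (14) follows from (10), the triangle and Cauchy–Schwarz inequalities, and $|\mathcal N_i|\le\rho^2$.

For the second, let $t_k+2\le s<t_{k+1}$ and condition on $\mathcal F_{s-1}$. The estimates $\hat a(t_k+1)$ are then fixed, so $\tilde a_i^k(s)$ is a function of row $i$. Each $e_j(s)=y_j(s-1)-\mathbb E[y_j(s-1)\mid\mathcal F_{s-1}]$ is a centered function of row $j$.

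If $j\ne l$, at least one of these indices, say $l$, differs from $i$. By Lemma 2, $e_l(s)$ is conditionally independent of $\tilde a_{ij}^k(s)\tilde a_{il}^k(s)e_j(s)$. All cross terms therefore vanish, and

$$\mathbb E\bigl(\tilde a_i^k(s)^{\mathrm T}e(s)\bigr)^2=\sum_j\mathbb E\bigl[\tilde a_{ij}^k(s)^2e_j(s)^2\bigr]\le\epsilon(s)^2\sum_j\eta_{ij}^2z_j^3 .$$

Now (18) gives (14), and Lemma 4 applies. If $\mu=0$, then $\sum_t\mathbb Ee_i(t)^2<\infty$, so $e_i(t)\to0$ almost surely. ∎

**Theorem 2.** Consider the system (2), (3) in Case II with the controller (4)–(8), and assume (9) with $\kappa=2$. Then (15) holds for every coefficient sequence. If the row sums are constant and $\mu=0$, then $x(t)\to\bar x\mathbf 1$ geometrically.

*Proof.* Here $\sum_j\eta_{ij}z_j^2=\frac18z_i^2\sum_jp_{ij}\le\frac18z_i^2$. Both bounds in (14) follow from (10), and Lemma 4 applies. ∎

## 5. Instability Analysis

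We next show that these exponents cannot be improved. An exact measurement can carry unlimited information, so we count dimensions instead of bits. Let $f(s)=\cos^2(\pi s/2)$ on $(-1,1)$. This is a log-concave probability density with variance $1/3-2/\pi^2>1/8$.

**Lemma 5.** Let $\xi_1,\dots,\xi_N$ be independent with density $f$. Let $\mathcal H$ be generated by $T$ affine measurements of $\xi$, each chosen as a function of the earlier outcomes. Then, for $\alpha>0$,

$$\mathbb E\,\#\{k:\operatorname{Var}(\xi_k\mid\mathcal H)<\alpha\}\le2T+2\pi^2\alpha N .$$

*Proof.* Let $g(\xi)=\prod_kf(\xi_k)$. Condition on the measurements one at a time. By Fubini's theorem, the conditional law has density proportional to $g$ on an affine subspace, whose direction space $U$ has codimension at most $T$. Put

$$J_k=\mathbb E\bigl[\tfrac{\pi^2}2\sec^2(\pi\xi_k/2)\mid\mathcal H\bigr],\qquad J=\operatorname{diag}(J_1,\dots,J_N),$$

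and note that $\mathbb EJ_k=\pi^2$.

Both $g$ and its gradient vanish on the boundary of the cube. For $h\in U$, integration by parts along $h$ shows that $\partial_h\ln g$ has conditional mean zero and that

$$\mathbb E[\xi_k\,\partial_h\ln g\mid\mathcal H]=-h_k,\qquad\mathbb E[(\partial_h\ln g)^2\mid\mathcal H]=-\mathbb E[\partial_h^2\ln g\mid\mathcal H]=h^{\mathrm T}Jh .$$

By Cauchy–Schwarz, $h_k^2\le\operatorname{Var}(\xi_k\mid\mathcal H)\,h^{\mathrm T}Jh$. Let $\Pi$ be the orthogonal projection onto $J^{1/2}U$, and take $h$ to be the $k$th column of $J^{-1/2}\Pi$. This gives $J_k\operatorname{Var}(\xi_k\mid\mathcal H)\ge\Pi_{kk}$.

Since $\sum_k(1-\Pi_{kk})\le T$, at most $2T$ indices have $\Pi_{kk}<1/2$. Any other index with variance below $\alpha$ has $J_k>1/(2\alpha)$. By Markov's inequality, this event has probability at most $2\pi^2\alpha$. ∎

**Theorem 3.** Consider the system (2) on any connected graph, and let $\delta>0$. There is a law with independent rows and unit row sums, satisfying (3) for some $M$, such that for every causal controller and every $x(0)$ with distinct entries,

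$$\liminf_{t\to\infty}\operatorname{osc}(x(t))^{1/t}\ge\mathrm e^{-28}\,\delta\lambda^{3/2}\qquad\text{almost surely}.$$

*Proof.* **Step 1: The law.** Let $w>0$ be a Perron vector of $\mathcal A$. For each $i$, list its neighbors in nonincreasing order of $w_j$, and append $i$ if their number is odd. Split the list into consecutive pairs $(j,j^*)$, and let $\mathcal B_i$ be the set of first members. Then $i\notin\mathcal B_i$ and $\sum_{j\in\mathcal B_i}w_j\ge\lambda w_i/2$.

Define a stochastic matrix by $\omega_{ij}=w_j/\sum_{l\in\mathcal B_i}w_l$ for $j\in\mathcal B_i$, with all other entries zero. Let $\nu$ be a stationary distribution. Since $1/\omega_{ij}\ge\lambda w_i/(2w_j)$, stationarity gives

$$\sum_i\nu_i\sum_{j\in\mathcal B_i}\omega_{ij}\ln(1/\omega_{ij})\ge\ln(\lambda/2).\tag{19}$$

For $j\in\mathcal B_i$, let $m_{ij}=\lceil\log_2(1/\omega_{ij})\rceil$, and let $\tau_{ijm}=2^{m_{ij}-m}$ for $0\le m\le m_{ij}$. Then

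$$2^{-m}\le\omega_{ij}\tau_{ijm}<2^{1-m}.\tag{20}$$

Take independent variables $\xi_{ijmk}$ with density $f$, and define

$$\theta_{ij}(t)=\frac\delta4\sum_{m=0}^{m_{ij}}2^{-m}\sum_{k\ge0}\xi_{ijmk}\bigl(\tau_{ijm}-|t-k\tau_{ijm}|\bigr)_+,$$

$$a_i(t)^{\mathrm T}x=x_i+\sum_{j\in\mathcal B_i}\theta_{ij}(t)(x_j-x_{j^*}).$$

Each inner sum is piecewise linear in $t$, with slope at most $2$ in modulus. Hence $\theta_{ij}$ changes by at most $\delta$ per step, and $|\theta_{ij}|\le\delta/\omega_{ij}$. The pairs are disjoint, so (3) holds with $\mu=0$.

Let $P_i(t)$ be the covariance matrix of $(\theta_{ij}(t))_{j\in\mathcal B_i}$ given $\mathcal F_t$, and let $\phi_i(t)=(x_j(t)-x_{j^*}(t))_{j\in\mathcal B_i}$. Define

$$\sigma_i^2(t)\triangleq\operatorname{Var}(x_i(t+1)\mid\mathcal F_t)=\phi_i(t)^{\mathrm T}P_i(t)\phi_i(t),\qquad Y_{ij}(t)\triangleq\ln^+\frac{\delta^2}{\omega_{ij}^2[P_i(t)]_{jj}}.$$

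The variable with $m=m_{ij}$ and $k=t$ enters only at time $t$. It is therefore independent of $\mathcal F_t$ and the other variables taken together. Consequently $P_i(t)$ is positive definite, and

$$Y_{ij}(t)\le(9+4m_{ij})\ln2 .\tag{21}$$

**Step 2: Most coefficients remain uncertain.** Let $T\ge n$ be a multiple of every $\tau_{ijm}$, and let $b$ be a nonnegative multiple of $T$. We claim that, for every $i$,

$$\mathbb E\Bigl[\sum_{t=b+1}^{b+T}\sum_{j\in\mathcal B_i}\omega_{ij}Y_{ij}(t)\Bigm|\mathcal F_b\Bigr]\le40T .\tag{22}$$

Fix $i$ and $m\ge0$, and abbreviate $\tau_j=\tau_{ijm}$. Consider the variables $\xi_{ijmk}$ with $m_{ij}\ge m$ and $b<k\tau_j\le b+T$. By (20), there are at most $2^mT$ of them. They do not affect the coefficients at times up to $b$. Split them into two classes according to the parity of $k$.

For one class, let $\mathcal H$ be generated by $\mathcal F_{b+T}$ and all variables outside the class. Given the seed and the outside variables, $\mathcal F_b$ is fixed. The remaining information in $\mathcal H$ consists of $y_i(b),\dots,y_i(b+T-1)$, which are $T$ adaptively chosen affine measurements of the class. Call a member $\xi$ of the class *learned* if $\operatorname{Var}(\xi\mid\mathcal H)<2^{-m}$. By Lemma 5, the expected number of learned members, given $\mathcal F_b$, is at most $22T$.

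For $m_{ij}\ge m$ and $b<t\le b+T$, assign $(j,t)$ to the variable $\xi=\xi_{ijmk}$ with $-\tau_j/2<t-k\tau_j\le\tau_j/2$. Give this pair weight $\omega_{ij}$. By (20), each variable receives weight at most $2^{1-m}$. The pairs with $k\tau_j=b$ belong to neither class, and their total weight is at most $n2^{-m}\le T2^{-m}$.

For any other pair, $\xi$ is the only member of its class that enters $\theta_{ij}(t)$. Its multiplier is at least $\delta2^{-3-2m}/\omega_{ij}$. Since $\mathcal F_t\subset\mathcal H$, the law of total variance gives

$$[P_i(t)]_{jj}\ge\delta^2\omega_{ij}^{-2}\,2^{-6-5m}\;\mathbb P(\xi\text{ is not learned}\mid\mathcal F_t).$$

Thus $Y_{ij}(t)>(7+5m)\ln2$ implies $\mathbb P(\xi\text{ is learned}\mid\mathcal F_t)>1/2$. Given $\mathcal F_b$, the former event therefore has probability at most $2\,\mathbb P(\xi\text{ is learned}\mid\mathcal F_b)$. If $m_{ij}<m$, it is impossible by (21). Summing over both classes,

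$$\sum_{t,j}\omega_{ij}\,\mathbb P\bigl(Y_{ij}(t)>(7+5m)\ln2\mid\mathcal F_b\bigr)\le T2^{-m}+2\cdot2\cdot2^{1-m}\cdot22T=177\cdot2^{-m}T .$$

The left side is also at most $T$, and $\sum_{m\ge0}\min(1,177\cdot2^{-m})\le10$. The expectation in (22) is therefore at most $(7+50)T\ln2\le40T$.

**Step 3: Uncertainty propagates.** We have $\sigma_i(0)>0$ because $\phi_i(0)\ne0$. Suppose that all $\sigma_j(t-1)$ are positive, and define $\zeta_i(t)$ by

$$\sigma_i^2(t)=\zeta_i(t)\sum_{j\in\mathcal B_i}[P_i(t)]_{jj}\,\sigma_j^2(t-1).\tag{23}$$

Condition on $\mathcal F_{t-1}$ and on $x_l(t)$ for all $l\notin\mathcal B_i$. This fixes $x_i(t)$, and hence $P_i(t)$ by Lemma 2. By the same lemma, the entries of $\phi_i(t)$ are independent, with variances $\sigma_j^2(t-1)$. They are also log-concave, since each is an affine image of a log-concave density restricted to an affine subspace.

Write $P_i(t)$ as a sum of positive semidefinite matrices of rank one. This expresses $\zeta_i(t)$ as a convex combination of squares $Z^2$, where each $Z$ is log-concave with unit variance. Its density is at most $1$, so

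$$\mathbb E|Z|^{-1/2}\le\int_{-1/2}^{1/2}|s|^{-1/2}\,ds<3 .$$

By convexity, $\mathbb E[\zeta_i(t)^{-1/4}\mid\mathcal F_{t-1}]\le3$. In particular, $\sigma_i(t)>0$ almost surely, which continues the induction. Moreover, $\ln^+(1/\zeta_i(t))$ has conditional tail at most $3\mathrm e^{-s/4}$, and so conditional mean at most $12$.

**Step 4: The growth rate.** Apply concavity of the logarithm to (23), with weights $\omega_{ij}$:

$$\ln\sigma_i^2(t)\ge\ln\zeta_i(t)+\sum_j\omega_{ij}\Bigl(\ln\sigma_j^2(t-1)+\ln\frac{\delta^2}{\omega_{ij}^3}-Y_{ij}(t)\Bigr).$$

Put

$$\Phi(t)=\sum_i\nu_i\ln\sigma_i^2(t),\qquad D(t)=\sum_i\nu_i\Bigl(\ln^+\frac1{\zeta_i(t)}+\sum_j\omega_{ij}Y_{ij}(t)\Bigr)\ge0 .$$

Stationarity of $\nu$ and (19) give

$$\Phi(t)\ge\Phi(t-1)+\ln(\delta^2\lambda^3/8)-D(t).$$

By Steps 2 and 3, the block sums $\sum_{t=b+1}^{b+T}D(t)$ have conditional mean at most $52T$ given $\mathcal F_b$. They are $\mathcal F_{b+T}$-measurable, and their second moments are uniformly bounded by (21) and Step 3. The strong law for martingale differences gives $\limsup_t t^{-1}\sum_{s=1}^tD(s)\le52$ almost surely. Hence

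$$\liminf_{t\to\infty}\Phi(t)/t\ge\ln(\delta^2\lambda^3/8)-52 .$$

Finally, the $\theta_{ij}$ are bounded, so $\sigma_i(t)\le C'\operatorname{osc}(x(t))$ for a constant $C'$. The result follows because $\mathrm e^{-26}/\sqrt8\ge\mathrm e^{-28}$. ∎

The next theorem shows that coordinated variation can be strictly more harmful. For integers $\tau\ge2$ and $L\ge2\tau$, the *thick ring* consists of layers $\mathcal V_l$, $l\in\mathbb Z/L\mathbb Z$, of $2\tau$ nodes each. Every node is joined to all nodes in the two adjacent layers. The graph is regular, with $\lambda=4\tau$.

**Theorem 4.** Consider the system (2) on a thick ring, with a deterministic causal controller and an initial state with distinct entries. For every $\delta>0$, there are coefficients with unit row sums, satisfying (3) with $M=\max(1,\delta\tau)$, such that

$$\liminf_{t\to\infty}\operatorname{osc}(x(t))^{1/t}\ge\delta\lambda^2/16 .$$

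*Proof.* We construct vectors $h_s\in[-1,1]^n$, supported on $\mathcal V_s$, such that

$$h_s^{\mathrm T}\mathbf 1=0,\qquad h_s^{\mathrm T}x(t)=0\quad\text{for }t\ge0,\ \ s-\tau<t<s,\tag{24}$$

and we use the coefficient matrix

$$A(t)=\mathrm I_n+\delta\sum_{s\ge0}(\tau-|t-s|)_+\,h_{s+1}h_s^{\mathrm T}.$$

Terms that affect the same entry have indices at least $2\tau$ apart, so (3) holds. The row sums equal one. By (24), term $s$ has no effect on the transitions before time $s$, which allows a recursive construction.

Let $h_0$ be the difference of two coordinate vectors in $\mathcal V_0$, so that $h_0^{\mathrm T}x(0)\ne0$. Given $h_0,\dots,h_s$ and $x(0),\dots,x(s)$, we have

$$x(s+1)=c_s+\delta\tau\bigl(h_s^{\mathrm T}x(s)\bigr)h_{s+1},$$

where $c_s$ is already determined. Condition (24) places at most $\tau$ homogeneous linear constraints on the $2\tau$ free entries of $h_{s+1}$. An extreme point $h$ of the resulting section of the cube therefore has at least $\tau$ entries equal to $\pm1$. For $h_{s+1}=\pm h$,

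$$h_{s+1}^{\mathrm T}x(s+1)=\pm h^{\mathrm T}c_s+\delta\tau\,(h^{\mathrm T}h)\,h_s^{\mathrm T}x(s).$$

Choose the sign so that the two terms do not oppose each other. Then $|h_s^{\mathrm T}x(s)|\ge(\delta\tau^2)^s|h_0^{\mathrm T}x(0)|$ for all $s$. Since $h_s^{\mathrm T}\mathbf 1=0$, the left side is at most $2\tau\operatorname{osc}(x(s))$. ∎

We now combine these results. Let $\delta_{\mathrm I}(\mathcal G)$ be the supremum of all $\delta$ for which every Case I law with constant row sums admits a causal controller that reaches average consensus almost surely from every initial state. Let $\delta_{\mathrm{II}}(\mathcal G)$ be the supremum of all $\delta$ for which, given any $M$, one deterministic causal controller reaches average consensus from every initial state for all Case II coefficients with constant row sums.

**Corollary 1.** There are absolute constants $c,C>0$ such that, for every connected graph with at least two nodes,

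$$\frac{c\,\lambda^{-3/2}}{\ln^3(2\lambda)}\le\delta_{\mathrm I}(\mathcal G)\le C\lambda^{-3/2},\qquad\frac{c\,\lambda^{-2}}{\ln^3(2\lambda)}\le\delta_{\mathrm{II}}(\mathcal G)\le C\lambda^{-3/2}.$$

On thick rings, $\delta_{\mathrm{II}}(\mathcal G)\le16\lambda^{-2}$.

*Proof.* Theorems 1 and 2 give the lower bounds. Theorem 3 gives both general upper bounds, where in Case II one selects a divergent realization. Theorem 4 gives the last claim. ∎

**Remark 4.** Up to logarithms of the degree, $\delta_{\mathrm I}$ equals $d^{-3/2}$ on every connected $d$-regular graph, whatever its size. On a tree of maximum degree $d$, one has $\sqrt d\le\lambda\le2\sqrt d$, so the rate is $d^{-3/4}$. The largest number of unknowns held by one agent therefore does not determine the threshold. Centralization improves $\delta_{\mathrm I}$ by at most a factor $O(\ln^3 2\lambda)$ over the distributed controller (4)–(8).

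**Remark 5.** Theorems 3 and 4 do not rely on antagonistic links. Adding a known constant matrix to $A(t)$ is equivalent to changing the controller. Subtracting a large multiple of the graph Laplacian makes every link weight positive, while preserving the row sums and the drift rate.

## 6. Conclusion

We bounded the rate of variation that a noise-free, discrete-time network of fully actuated scalar agents can tolerate. When the agents' coefficients are independent with known laws, this rate is $\lambda^{-3/2}$ on every connected graph, up to logarithms, and a distributed controller attains it. Without statistical information, the guarantee becomes $\lambda^{-2}$ up to logarithms, and this exponent is optimal for deterministic control on thick rings.

The constants were not optimized, the probing pulses are large, and the conditional means in Case I may be costly to compute. The logarithmic gap, the order of $\delta_{\mathrm{II}}$ on a general graph, and the effect of measurement noise remain open.
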